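# Almost All Prefixes: Synthesis for LTLf+ and PPLTL+ with a Density-One Quantifier Is Decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The logics LTLf+ and PPLTL+ describe an infinite trace by saying that a finite-trace formula holds on all, on some, on infinitely many, or on all but finitely many of its prefixes. We add a fifth prefix quantifier. It says that the fraction of prefixes satisfying the formula has limit inferior at least $r$, for a fixed rational $r\in(0,1]$. We prove that reactive synthesis for the extended logics is decidable if and only if $r=1$. For $r=1$ it is in 3EXPTIME over LTLf and in 2EXPTIME over PPLTL, one exponential above the known lower bounds. Winning strategies may need infinite memory, and the algorithm returns them as programs. The underlying result is that finite-arena games are decidable when the objective is an arbitrary Boolean combination of density-one and $\omega$-regular conditions. This contrasts with Velner's undecidability theorem for Boolean combinations of general mean-payoff conditions.

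## 1 Introduction

*Reactive synthesis* asks for a program that meets a temporal specification whatever its environment does (Pnueli and Rosner 1989). Aminof, De Giacomo, Rubin and Vardi (2025) proposed writing such specifications in two layers. The lower layer is a logic on finite traces, LTLf or PPLTL. The upper layer applies four *prefix quantifiers*, taken from the hierarchy of Manna and Pnueli (1990), and closes under the Boolean connectives. The resulting logics, LTLf+ and PPLTL+, are as expressive as LTL, and their synthesis problem is a game on a product of deterministic finite automata (DFAs).

This design also offers a way to go beyond LTL. The DFAs come from the lower layer, so one can change the quantifiers and keep them. There is good reason to do so. The formula $\exists\forall\Phi$ forbids recurring failures of $\Phi$, however rare, while $\forall\exists\Phi$ lets $\Phi$ fail nearly always. Neither says that failures are *rare*. Yet that is what one wants of a system that must occasionally stop for maintenance, or whose environment keeps making occasional errors.

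Counting prefixes leads to mean-payoff games, where the obstacle is Boolean closure. One mean-payoff condition can be conjoined with a parity condition (Chatterjee, Henzinger and Jurdziński 2005), and conjunctions of mean-payoff conditions can be solved (Velner et al. 2015). Arbitrary Boolean combinations are undecidable (Velner 2015). But specifications need such combinations as soon as different guarantees rest on different assumptions.

*Can one quantify over almost all prefixes, in the sense of density, and keep both the Boolean connectives and a synthesis algorithm?* We show that one can.

Let $\forall^{r}\Phi$ say that the prefixes satisfying $\Phi$ have lower density at least $r$. Adding $\forall^1$ to LTLf+ or PPLTL+ leaves synthesis decidable, with no restriction on Boolean structure (Theorem 2). Adding $\forall^r$ for any rational $0<r<1$ makes it undecidable (Theorem 3). The positive result is a general theorem about games on finite arenas (Theorem 4). We know of no earlier decidability result for games with arbitrary Boolean combinations of density-one conditions.

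The difficulty is that density one is a $\mathbf{\Pi}^0_3$-complete condition (Ki and Linton 1994), so it lies above the whole Manna–Pnueli hierarchy. Algorithms for $\omega$-regular games rely on a player recognizing progress when it happens. Here an event may keep occurring at ever smaller frequencies, and no finite history tells whether it will count. Our strategies therefore keep a stack of plans, each working at a smaller scale than the one that called it. The main step is to show that what a plan can achieve does not depend on its scale. Its effect is then a finite object, which a fixpoint computes.

## 2 Preliminaries

**Traces.** A *trace* is a non-empty sequence $\tau=\tau_0\tau_1\cdots$ over $\Sigma=2^{AP}$. The finite set $AP$ of atoms is part of the input. We write $\tau_{\le i}$ for $\tau_0\cdots\tau_i$. The *lower* and *upper density* of $A\subseteq\mathbb N$ are the limit inferior and limit superior of $|A\cap[0,n)|/n$.

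**Finite-trace logics.** LTLf has the operators *next* and *until* and is evaluated at the first position of a finite trace. PPLTL has *yesterday* and *since* and is evaluated at the last position.

**Games.** An *arena* is a deterministic transition system $(\Sigma,Q,\iota,\delta)$ whose atoms are divided between the *agent* (player 0) and the *environment* (player 1). In each round the agent sets its atoms, the environment then sets its own, and the state is updated. Strategies may depend on the whole history. A *Muller objective* depends only on the set of states visited infinitely often.

We use the following known results.

**Theorem 1.**

1. *An LTLf formula can be converted into an equivalent DFA in doubly exponential time (De Giacomo and Vardi 2015), and a PPLTL formula in exponential time (De Giacomo et al. 2020).*
2. *From each state of a game with a Muller objective, one player has a finite-memory winning strategy. The winners and such strategies are computable in time $2^{|Q|^{O(1)}}|\Sigma|^{O(1)}$ (Büchi and Landweber 1969; McNaughton 1993).*

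## 3 LTLf+ and PPLTL+ with Frequencies

**Syntax.** Fix a rational $r\in(0,1]$. The formulas of LTLf+$[r]$ (resp. PPLTL+$[r]$) are
$$\Psi::=\forall\Phi\mid\exists\Phi\mid\forall\exists\Phi\mid\exists\forall\Phi\mid\forall^r\Phi\mid\neg\Psi\mid\Psi\wedge\Psi,$$
where $\Phi$ is a formula of LTLf (resp. PPLTL).

**Semantics.** For an infinite trace $\tau$, let $A=\{i:\tau_{\le i}\models\Phi\}$. The first four formulas say that $A$ is, respectively, all of $\mathbb N$, non-empty, infinite, and cofinite. The formula $\forall^r\Phi$ says that $A$ has lower density at least $r$. Thus $\forall^1\Phi$ says that $A$ has density one, and $\neg\forall^1\neg\Phi$ says that $A$ has positive upper density.

**Applications.** The formula $\bigwedge_i(\forall^1\Phi_i\to\forall^1\Phi'_i)$ asks that each guarantee fail rarely whenever its own assumption fails rarely. The next two examples, written over PPLTL, show how $\forall^1$ differs from $\exists\forall$.

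**Example 1.** Let $o$ be an atom of the agent. The formula $\forall\exists o\wedge\forall^1\neg o$ asks for maintenance to recur while taking a vanishing share of the time. The agent enforces it by setting $o$ at the square positions. No finite-memory strategy does, because its response to a constant input is ultimately periodic.

**Example 2.** Let $a$ be an atom of the environment, and consider $\forall\exists o\leftrightarrow\neg\forall^1\neg a$. With $\exists\forall$ in place of $\forall^1$, the agent wins by copying the last input. As the formula stands, the environment wins. It sets $a$ whenever $m+1$ steps have passed since it last did so, where $m$ counts the occurrences of $o$ so far. Then $a$ has density zero exactly when $o$ occurs infinitely often.

## 4 Reactive Synthesis

**Definition 1.** The *synthesis problem* asks whether the agent has a strategy all of whose outcomes satisfy a given formula $\Psi$, and if so, to return a program computing one. Complexity bounds refer to the decision part.

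**Theorem 2.** *Synthesis is decidable for LTLf+$[1]$, in 3EXPTIME, and for PPLTL+$[1]$, in 2EXPTIME. Every realizable formula has a computable winning strategy, and a program for it can be constructed.*

No other positive rational threshold can be allowed (the proof is in the supplement).

**Theorem 3.** *For each rational $0<r<1$, synthesis for LTLf+$[r]$ and for PPLTL+$[r]$ is undecidable.*

The algorithm for Theorem 2 has four steps. The first three adapt those of Aminof et al. (2025). Let $\Psi$ be a Boolean combination of $k$ quantified formulas, with finite-trace parts $\Phi_1,\dots,\Phi_k$.

**Step 1.** Convert each $\Phi_c$ into a DFA.

**Step 2.** Mark some states of each DFA. For $\forall\exists$, mark the final states. For $\exists\forall$ and $\forall^1$, mark the non-final states. For $\exists$ (resp. $\forall$), add a bit recording whether some non-empty prefix has been accepted (resp. rejected), and mark the states where it is set.

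Now $\forall^1\Phi_c$ fails iff marked states are visited with positive upper density. For the other quantifiers, truth depends only on whether marked states are visited infinitely often.

**Step 3.** Take the product of the automata, and give a state the label $c$ if its $c$-th component is marked. This yields a game of the following kind.

**Definition 2.** A *density game* consists of an arena, a labeling of its states by subsets of $\Gamma=\Gamma_\infty\uplus\Gamma_+$, and a function $f:2^\Gamma\to\{0,1\}$. A label of $\Gamma_\infty$ is *present* in a run if it is visited infinitely often. A label of $\Gamma_+$ is *present* if it is visited with positive upper density. The run is won by player $f(H)$, where $H$ is the set of present labels.

**Step 4.** Solve this game by the following theorem.

**Theorem 4.** *In every density game one player has a computable winning strategy, and a program for it can be constructed. With $k$ labels, the winner can be found in time $2^{(|Q|(k+1)^k)^{O(1)}}|\Sigma|^{O(1)}$.*

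Here $k\le|\Psi|$, and $|Q|$ is doubly exponential in $|\Psi|$ for LTLf and singly exponential for PPLTL. So Theorem 2 follows from Theorem 4, which we prove next.

## 5 Solving Density Games

We pass to a class of games in which positive density is measured against quotas that a player does not control. This class supports an induction on the number of labels.

### 5.1 Quota games

**Move systems.** A *move system* $M=(V,E,t,\mathrm{Pre}_0)$ has finite sets $V$ of *states* and $E$ of *moves*, a *target* function $t:E\to V$, and a monotone function $\mathrm{Pre}_0:2^E\to2^V$. Put $\mathrm{Pre}_1(X)=V\setminus\mathrm{Pre}_0(E\setminus X)$.

Player $i$ *can force* $X$ at $v$ if $v\in\mathrm{Pre}_i(X)$. By monotonicity, two sets that opposite players can force at the same state intersect. We call $M$ *replayable* if, for both players $i$ and all $X\subseteq E$,
$$\mathrm{Pre}_i(X)\subseteq\mathrm{Pre}_i\big(X\cap t^{-1}(\mathrm{Pre}_i(X))\big).$$
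In words, a player who can force $X$ once can keep forcing it.

In a *disjoint union* of move systems, a set can be forced at a state iff its part in that state's component can. Disjoint unions preserve replayability. When playing on one, we always discard moves outside the current component.

**Definition 3.** A *quota game* $G=(M,J,\mathrm{col},f)$ over a finite set $C$ of *colors* consists of

- a replayable move system $M$;
- a *jump* function $J:E\to V\uplus\{\mathsf{win}_0,\mathsf{win}_1\}$;
- functions $\mathrm{col}:E\to2^C$ and $f:2^C\to\{0,1\}$.

A move $e$ is *terminal* if $J(e)\notin V$, and *colored* if $\mathrm{col}(e)\ne\emptyset$. We write $E_{\mathrm{col}}$ for the set of colored moves.

**Plays.** Fix an integer *rate* $\lambda\ge2$ and a player $i$. She plays against an adversary, in a sequence of *blocks* numbered from $0$.

At the start of a block, the adversary announces a positive integer *quota* $q(e)$ for each move. For a colored move, this must be at least $\lambda$ times its quota in the previous block, if there is one. A *counter* $x(e)$ for each move is set to $0$.

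In each step, player $i$ *offers* a set $X$ that she can force at the current state. She loses if she has no offer, and wins if she offers $\emptyset$. Otherwise the adversary picks $e\in X$, and $x(e)$ is incremented.

- If $x(e)<q(e)$, the block continues from $t(e)$.
- If $x(e)=q(e)$, then $e$ *overflows* and the block ends. If $J(e)=\mathsf{win}_j$, player $j$ wins. Otherwise the next block starts from $J(e)$.

Every block is finite. The *load* of $e$ in a block is the final value of $x(e)/q(e)$. In an infinite play, a move is *heavy* if its loads have positive limit superior, and a color is heavy if it belongs to a heavy move. The winner is $f(H)$, where $H$ is the set of heavy colors.

We say that $G$ is *solved at rate $\lambda$* if $V$ has a partition into regions $W_0(G),W_1(G)$ such that each player $i$ has a winning strategy from every state of $W_i(G)$. This is stronger than determinacy, because each player must win against *all* legal quotas. A game solved at some rate is solved at every larger rate, with the same regions.

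**Proposition 1.** *A density game with $k$ labels can be converted into a quota game $G$ with $k$ colors and $O(2^k|Q|)$ states and moves, together with a state $v$. If $G$ is solved at some rate and $v\in W_i(G)$, then player $i$ wins the density game, and her strategy transfers effectively. The conversion takes time $2^{(2^k|Q|)^{O(1)}}|\Sigma|^{O(1)}$.*

The proof is in the supplement. Roughly, a move stands for many traversals of cycles with a given set of labels. Theorem 4 follows from Proposition 1 and the next theorem, in which functions are given by tables.

**Theorem 5.** *Let $\lambda_0=2$ and $\lambda_{k+1}=2\lambda_k^2$. Every quota game with $k$ colors is solved at rate $\lambda_k$, by strategies for which programs can be constructed. For $n=|V|+|E|$, the regions can be computed in time $2^{O(n(2k+2)^{k+1})}$.*

### 5.2 Basic properties

**Lemma 1.** *Let $G$ be solved at rate $\lambda$. No play that follows a winning strategy of player $i$ at that rate visits $W_{1-i}(G)$. In particular, the regions are unique.*

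*Proof.* Suppose such a play is at $v\in W_{1-i}(G)$, with quotas $q$ and counters $x$. Start the other player's winning strategy at $v$, with first quotas $q-x$. Answer both strategies with a move common to their offers. In the following blocks, announce $\lambda q,\lambda^2q,\dots$ to both. The two plays have the same outcome, and both players cannot win it. ∎

Let $X\subseteq D\subseteq E$. Write $G\langle D,i,X\rangle$ for the game obtained by redirecting the jumps of $X$ to $\mathsf{win}_i$ and those of $D\setminus X$ to $\mathsf{win}_{1-i}$. These games are the *$D$-variants* of $G$.

If all $D$-variants are solved, define a system $G/D$ with states $V$, moves $D$, targets $t$, and
$$\mathrm{Pre}_i(X)=W_i(G\langle D,i,X\rangle).$$
To force $X$ in $G/D$ is thus to ensure that either one wins $G$ before any move of $D$ overflows, or the first such move lies in $X$.

**Lemma 2.** *$G/D$ is a replayable move system.*

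*Proof.* Monotonicity is clear. The two operators are dual because $G\langle D,0,X\rangle=G\langle D,1,D\setminus X\rangle$.

Let $W=W_i(G\langle D,i,X\rangle)$ and $B=X\setminus t^{-1}(W)$. From a state of $W$, let player $i$ follow her winning strategy while pretending that all quotas of moves in $B$ are doubled. These announcements are legal. The first occurrence in a block of a move $e\in B$ would not overflow its pretended quota, and would lead to $t(e)\notin W$. By Lemma 1, no move of $B$ is ever offered. So the pretence does not affect the play, and she also wins $G\langle D,i,X\setminus B\rangle$. ∎

**Lemma 3.** *A quota game without colors is solved at every rate.*

*Proof.* Suppose a player can force $X$ at the start of a block. By replayability she can keep to moves of $X$ throughout that block, whatever the quotas.

Let $j=1-f(\emptyset)$, and let $W$ be the least solution of
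$$W=\mathrm{Pre}_j\big(J^{-1}(W\cup\{\mathsf{win}_j\})\big).$$
From a state that enters $W$ at some stage of the fixpoint iteration, player $j$ ends the block with a win or with a jump to an earlier stage. So she wins from $W$. Outside $W$, the other player can force $J^{-1}((V\setminus W)\cup\{\mathsf{win}_{1-j}\})$. She does so in every block and wins. ∎

### 5.3 Simulating a block by calls

Both inductive steps use one procedure. It lets player $i$ play a *virtual* block, on a move system with states $V$, moves $D\subseteq E_{\mathrm{col}}$ and targets $t$, during an *actual* play of $G$. The virtual block may span many actual blocks. Its counters record the largest actual loads reached.

The procedure starts at the beginning of an actual block. It has a parameter $\theta\in\{\frac12,1\}$ and a common virtual quota $p$, with $p\le\theta q(e)$ for all $e\in D$. This inequality persists in later blocks. Let $y$ denote the virtual counters, and let $x$ and $q$ denote the current actual counters and quotas. For $e\in D$, put
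$$\mathrm{cap}(e)=\left\lfloor\theta\,q(e)\,\frac{y(e)+1}{p}\right\rfloor .$$

To carry out a virtual offer $X\subseteq D$, the player makes a *call*: she follows a strategy for $G\langle D,i,X\rangle$ from the current state. She announces to it the quota $\mathrm{cap}(e)$ for $e\in D$, and $q(e)$ for $e\notin D$. In the first block of the call she subtracts the current actual counters from these numbers.

The call *returns* $e\in D$ when $x(e)$ reaches $\mathrm{cap}(e)$. We will always ensure that $e\in X$. The player takes $e$ as the virtual adversary's answer and increments $y(e)$.

The procedure has four properties.

**(S1)** *The announcements to a call are legal at the rate of the actual play.* Since $\theta q(e)/p\ge1$, caps are positive, and $\mathrm{cap}(e)$ strictly increases with $y(e)$. So every call starts with the counters of $D$ below their caps. The growth condition follows from $\lfloor a\lambda q\rfloor\ge\lambda\lfloor aq\rfloor$.

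**(S2)** *Throughout, $x(e)\le\theta q(e)$ for $e\in D$. A returned move $e$ overflows in the actual play iff $\theta=1$ and it overflows in the virtual block. Otherwise the actual state becomes $t(e)$.* This is immediate from the definition of the caps.

**(S3)** *A call that runs forever sees the same heavy moves as the actual play.* Indeed, $\theta/(2p)\le\mathrm{cap}(e)/q(e)\le1$.

**(S4)** *Suppose the virtual block ends with counters $y$. Let $m(e)$ be the largest value of $x(e)/q(e)$ reached during it. Then, for $e\in D$,*
$$\frac{y(e)}{4p}\le m(e)\le\frac{y(e)+1}{p}.$$
The upper bound comes from the caps. For the lower bound with $y(e)\ge1$, consider the last return of $e$, and use $\lfloor a\rfloor\ge a/2$ for $a\ge1$.

### 5.4 Colors that overflow

Call a color *live* if it belongs to a non-terminal move. A color that overflows infinitely often is heavy. We use this to remove live colors from the objective.

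**Lemma 4.** *Let $\mu\le\lambda$ be rates. Suppose that every game with fewer colors than $G$ is solved at rate $\mu$, and that every $E_{\mathrm{col}}$-variant of $G$ is solved at rate $\lambda$. Then $G$ is solved at rate $\lambda$.*

*Proof.* We use induction on the size of the set $L$ of live colors. If $L=\emptyset$, then $G$ is one of its own $E_{\mathrm{col}}$-variants.

Otherwise, for $d\in L$, let $D_d$ consist of the moves that have color $d$ or a color outside $L$. Every $D_d$-variant of $G$ has fewer live colors than $G$, and the same $E_{\mathrm{col}}$-variants. So it is solved at rate $\lambda$, and $G/D_d$ is defined.

Order $L$ cyclically, with $d'$ following $d$. Define a quota game $G'$ on the disjoint union of the systems $G/D_d$. Write its states as $(v,d)$ and its moves as $(e,d)$.

- The move $(e,d)$ jumps to $J(e)$ if $e$ is terminal, and to $(J(e),d')$ otherwise.
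- The color set is $C\setminus L$, and $(e,d)$ has the colors $\mathrm{col}(e)\setminus L$.
- The winner function is $f'(H)=f(H\cup L)$.

By Lemma 2 and the hypothesis, $G'$ is solved at rate $\mu$. Fix $d_0\in L$. We claim that if $(v,d_0)\in W_i(G')$, then player $i$ wins $G$ from $v$.

She runs her strategy for $G'$ virtually, announcing the quota $p=\mu^n$ for all moves in virtual block $n$. She simulates each block with $\theta=1$, using winning strategies in the calls. These exist by the definition of $G/D_d$, and they return only offered moves.

By (S2), every virtual block ends with an actual overflow of the same move. Hence the two plays jump to corresponding states or to the same terminal. Also, virtual block $n$ starts in an actual block numbered at least $n$, where colored moves have quota at least $\lambda^n\ge p$.

If some call does not return, she wins because its strategy is winning, using (S3) when the play is infinite. If the virtual play reaches a terminal, she wins too.

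Suppose finally that the virtual play is infinite, with heavy colors $H'$. Every non-terminal move of $D_d$ has color $d$. So every $d\in L$ overflows infinitely often in the actual play and is heavy there. A move with a color outside $L$ belongs to every $D_d$. By (S4) and $p\to\infty$, it is heavy iff one of its virtual copies is. The actual heavy colors are therefore $H'\cup L$, and $f(H'\cup L)=f'(H')=i$. ∎

### 5.5 Colors that never overflow

It remains to treat games in which all colored moves are terminal. In an infinite play no color overflows, but a color can still be heavy at an arbitrarily small scale. The strategy below watches for a colored move to reach half its quota. While it waits, it calls strategies of the same kind with smaller quotas.

**Lemma 5.** *If every game with fewer colors than $G$ is solved at rate $\mu$, then every $E_{\mathrm{col}}$-variant of $G$ is solved at rate $\lambda=2\mu^2$.*

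*Proof.* Write $D=E_{\mathrm{col}}$. We find $G/D$ as a fixpoint.

*The operator.* A *candidate* is a replayable move system with states $V$, moves $D$ and targets $t$. For a candidate $N$, let $G^N$ be the game on the disjoint union of $M$ and $N$, with the colors and winner function of $G$, and with these jumps.

- A move $e$ of $N$ jumps to the state $t(e)$ of $M$.
- An uncolored move $e$ of $M$ keeps its jump if it is terminal. Otherwise it jumps to the state $J(e)$ of $N$.
- The colored moves of $M$ have arbitrary jumps. We only use the variants $G^N\langle D,i,X\rangle$ that redirect these moves.

These variants are solved at rate $\mu$ by Lemma 4. To check its second hypothesis, make all colored moves of both components terminal. Every play then ends within two blocks. So the colors are irrelevant and Lemma 3 applies.

By Lemma 2, $G^N/D$ is replayable. Its moves have their targets in $M$, so its restriction to the states of $M$ is a candidate, which we call $N^+$. Thus player $i$ can force $X$ at $v$ in $N^+$ iff she wins $G^N\langle D,i,X\rangle$ from the state $v$ of $M$.

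Let $j=1-f(\emptyset)$ be the player who loses when no color is heavy. Order the candidates by pointwise inclusion of $\mathrm{Pre}_j$. The map $N\mapsto N^+$ is monotone, since a winning strategy of $j$ remains legal when she can force more sets. Let $N_0$ be the candidate in which $j$ can force no set, and put $N_{s+1}=N_s^+$. Within $|V|2^{|D|}$ steps this sequence reaches a candidate $N_*=N_*^+$.

We prove, for both players $i$, that if $i$ can force $X$ at $v$ in $N_*$, then she wins $G\langle D,i,X\rangle$ from $v$ at rate $\lambda$. By duality, this solves every $D$-variant.

*The strategy.* Suppose that $i$ wins $G^N\langle D,i,X\rangle$ from the state $v$ of $M$. We define a strategy for $G\langle D,i,X\rangle$, called a *frame over $N$*. In this description, "actual" refers to the play and the quotas presented to the frame.

The frame runs her winning strategy for $G^N\langle D,i,X\rangle$ virtually. Even virtual blocks lie in $M$ and odd ones in $N$.

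- In an even block, it copies offers and answers between the virtual and actual plays. The virtual quota of a move $e$ of $M$ is the room $R(e)=q(e)-x(e)$ left in the current actual block. So the virtual and actual blocks end together, with corresponding jumps.
- In an odd block $n$, it uses the simulation procedure with $\theta=\frac12$ and $p=\mu^n$. Each call is served by a new frame. When the virtual block ends with a move $e$, both plays are at $t(e)$, by (S2).

The unused virtual quotas are filled in as follows. Moves of $N$ get $\mu^n$ in every block $n$. In an odd block, a move $e$ of $M$ gets $\mu R(e)$, with $R$ taken from the preceding block.

These announcements are legal at rate $\mu$. Let $R$ and $R'$ be the rooms in two successive even blocks, and let $q$ and $q'$ be the actual quotas at those times. For colored $e$, (S2) gives
$$R'(e)\ge q'(e)/2\ge\lambda q(e)/2\ge\mu^2R(e).$$
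Moreover, virtual block $2s+1$ starts in an actual block numbered at least $s+1$. There $q(e)/2\ge\lambda^{s+1}/2\ge\mu^{2s+1}$, as the procedure requires.

It remains to say which frames serve the calls. Player $1-j$ uses frames over $N_*$ throughout, which is possible because $N_*=N_*^+$. Player $j$ starts with a frame over some $N_s$ equal to $N_*$, and her frames over $N_s$ call frames over $N_{s-1}$. Her frames over $N_0$ make no calls, since her winning strategy cannot enter a component where she has no offer.

A new frame starts with an even block, so it makes an offer before it makes a call. Hence the strategy is well defined. At every step there is a finite stack of frames, and the innermost one is in an even block.

*Finite plays.* By (S2), a colored move can overflow the quota given to a frame only during one of that frame's even blocks. This ends its virtual play, so the move belongs to its set $X$. Thus calls return only offered moves, and the outermost frame never loses by a colored overflow.

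An uncolored move has the same room in all frames. If it overflows to a terminal, it ends the virtual play of the innermost frame, so that terminal is $\mathsf{win}_i$. Offers always exist, because the virtual strategies are winning. Hence all finite maximal plays are won.

*Infinite plays.* Call a frame *permanent* if it never returns. The permanent frames form a chain starting with the outermost one.

Suppose the chain is infinite. Then $i=1-j$, since the stack of player $j$ has bounded height. The colored quotas of a frame are at most half those of its caller. So, for each $s$, all colored loads are eventually at most $2^{-s}$. No color is heavy, and the winner is $f(\emptyset)=i$.

Otherwise consider the last permanent frame. By (S3), it sees the same heavy moves as the outermost one. All its calls return, so its virtual play is infinite and is won by $i$.

Fix a colored move $e$, an odd virtual block, and the even block that follows it. Let $m(e)$ be as in (S4) for the odd block, and let $a(e)$ be the virtual load of $e$ in the even block. Since $q(e)/2\le R(e)\le q(e)$, the largest actual load of $e$ over this period lies between
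$$\max\{m(e),a(e)/2\}\quad\text{and}\quad m(e)+a(e).$$
By (S4) and $p\to\infty$, the move $e$ is heavy iff one of its two virtual copies is. The two plays have the same heavy colors, so $i$ wins. ∎

### 5.6 Proof of Theorem 5

Lemma 3 gives the case $k=0$. For $k>0$, apply Lemma 5 and then Lemma 4, with $\mu=\lambda_{k-1}$ and $\lambda=\lambda_k$. All strategies were defined by recursive procedures over finite computable tables, so programs for them can be constructed.

Let $T(k,n)$ be the time needed to compute the regions. The games met in the induction of Lemma 4 differ from the initial game only by redirecting moves to terminals, so there are at most $3^n$ of them. Lemma 5 examines at most $n2^n+1$ candidates $N$, and at most $3^{2n}$ redirections of each $G^N$. For each of these games we build and solve one game with fewer colors and size at most $2kn$. Hence
$$T(0,n)\le2^{O(n)},\qquad T(k,n)\le2^{O(kn)}\,T(k-1,2kn),$$
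which gives the stated bound. ∎

## 6 Related Work

The prefix-quantifier syntax and the product of DFAs are due to Aminof et al. (2025). Later work gives symbolic algorithms for the obligation fragment (De Giacomo et al. 2026) and translates LTL into LTLf+ (Weinhuber et al. 2026). These results concern $\omega$-regular properties.

The closest results on games are those on mean-payoff objectives cited in the introduction. Theorem 3 is a variant of the theorem of Velner (2015), and borrows its idea of repeatedly simulating a counter machine under challenge. We give a proof because we need the result for a single kind of constraint, a non-strict lower bound on a limit inferior, and its negation.

Model checking with limit-average assertions is decidable (Boker et al. 2014). Forejt and Krčál (2015) solve Markov decision processes for LTL with a frequency-one operator. Their environment is stochastic, and their operator counts suffixes, so neither their result nor ours subsumes the other.

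Several ingredients of our proof have earlier sources. Move systems are two-player effectivity functions (see Pauly 2002). Decomposing a play into cycles goes back to Ehrenfeucht and Mycielski (1979). Waiting for each color in turn, as in Lemma 4, follows McNaughton (1993) and Zielonka (1998). Summarizing a call by its set of acceptable returns is the method of Walukiewicz (2001) for pushdown games, for which a third-level Borel condition was solved by Cachat, Duparc and Thomas (2002). In our setting the stack belongs to the strategy, and completed calls still affect the objective. Replayability and adversarial quotas are what keep the summaries finite.

## 7 Conclusion

LTLf+ and PPLTL+ can be extended beyond the $\omega$-regular properties by the quantifier "for a density-one set of prefixes". The extension keeps Boolean closure, DFA-based arenas and decidable synthesis. Among the quantifiers $\forall^r$ with rational $r\in(0,1]$, it is the only one that does.

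Two questions remain open. First, the lower bounds inherited from LTLf+ and PPLTL+ are 2EXPTIME and EXPTIME, one exponential below our upper bounds. Second, we have not treated the strict quantifier "for a set of prefixes of positive *lower* density".

## Supplement to "Reactive Synthesis"

### Proof of Theorem 3

We reduce from the halting problem for deterministic two-counter machines started with zero counters, which is undecidable (Minsky 1967). An instruction increments a counter, halts, or tests a counter for zero and decrements it if it is positive.

**The game.** We first describe a game on a finite graph. Its steps change integer registers $z_1,\dots,z_4$ and $h_1,\dots,h_4$, all initially zero. The registers affect only the objective. A play is a sequence of *attempts*, each with four phases.

1. The agent waits for as long as it likes.
2. The environment decrements registers $z_i$ of its choice, one per step, for as long as it likes.
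3. The agent increments $z_3$ for as long as it likes.
4. The machine is simulated from its first instruction.

In phase 4, counter $i\in\{1,2\}$ is incremented or decremented by two loops, whose lengths the environment chooses. Each iteration of the first loop subtracts $1$ from $z_3$, adds $1$ to $z_4$, and adds $+1$ or $-1$, respectively, to $z_i$. The environment then *claims* that $z_3=0$. Each iteration of the second loop subtracts $1$ from $z_4$ and adds $1$ to $z_3$. The environment then claims that $z_4=0$.

At a test of counter $i$, the environment either claims $z_i=0$ and takes the zero branch, or takes the decrement branch.

The agent may *challenge* any claim $z_i=0$. It then increments $h_i$ for as long as it likes, and the attempt ends. It may also *abort* the attempt at any point of phase 4. An attempt also ends on reaching the halting instruction.

For a quantity $w$ with value $w(n)$ at time $n$, write $w\succeq0$ for $\liminf_n w(n)/n\ge0$. The agent's objective is
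$$\bigwedge_{i}z_i\succeq0\ \to\ \Big(\text{halt infinitely often}\ \vee\ \bigvee_i\big(z_i-h_i\succeq0\ \wedge\ \neg(-h_i\succeq0)\big)\Big).$$

**If the machine does not halt, the environment wins.** It sets every $z_i$ to zero in phase 2. In phase 4 it follows the true run and makes only true claims. Then the $z_i$ are never negative, and the halting instruction is never reached.

The ratio $h_i(n)/n$ can increase only during a challenge of $z_i$, when $z_i=0$. So $\limsup h_i(n)/n>0$ implies that $z_i-h_i\succeq0$ fails. The objective is therefore violated.

**If the machine halts after $N$ instructions, the agent wins.** In attempt $s$, it waits in phase 1 until $h_i(n)\le n/s$ for all $i$. Suppose phase 3 starts at time $\eta-1$. The agent increments $z_3$ exactly $u=(4N+6)\eta$ times. In phase 4, it aborts as soon as some $z_i\le-\eta$. It challenges a claim $z_i=0$ iff $z_i\ge\eta$, and then adds $\eta$ to $h_i$.

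At the start of phase 4, each of $z_1,z_2,z_3-u,z_4$ has absolute value below $\eta$. So does a register whose claim has just been accepted. The sum $z_3+z_4$ stays within $2\eta$ of $u$. Hence, until the agent intervenes, every loop has at most $u+4\eta$ iterations, and each completed update changes $z_i$ by an amount within $4\eta$ of $\pm u$.

After $m\le N$ instructions of the true run, with counter values $c_i$, we thus have $|z_i-uc_i|<(4m+1)\eta$. Claiming zero for a positive counter then triggers a challenge. Decrementing a zero counter cannot be completed without an abort or a challenge. So, by time $O(\eta)$, the attempt ends in an abort, a challenge or the halting instruction. The constant depends only on $N$.

If the environment stays in phase 2 forever, or if there are infinitely many aborts, then some $z_i\succeq0$ fails and the agent wins. It also wins if there are infinitely many halts.

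Otherwise some $z_i$ is challenged infinitely often, so $-h_i\succeq0$ fails. During a challenge of $z_i$ in attempt $s$, and during the following wait, we have $(z_i-h_i)/n\ge-1/s$. Along the remaining times, $h_i/n$ tends to $0$. Hence $z_i\succeq0$ implies $z_i-h_i\succeq0$, and the objective holds.

**The formula.** Let $r=a/b$ with integers $0<a<b$. Represent each step of the game by $b$ positions of the trace. The agent's atoms record the current edge and the position within the step. When the environment chooses an edge, its choice is read from its atoms at the end of the previous step.

Each of the quantities $z_i$, $z_i-h_i$ and $-h_i$ changes by some $w\in\{-1,0,1\}$ in a step. Give the quantity an atom of the agent that must hold at exactly the first $a+w$ positions of that step. This atom has lower density at least $r$ iff the quantity is $\succeq0$.

These rules constrain only the first letter and pairs of consecutive letters. In either base logic they are therefore expressed by a formula $\forall\Phi$. Both base logics can also say that an atom holds at the last position, so the objective is expressed with $\forall^r$ and $\forall\exists$. The conjunction of the rules and the objective is realizable iff the machine halts. ∎

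## Supplement to "Solving Density Games"

### Proof of Proposition 1

**The construction.** Extend the arena to $Q'=Q\times2^{\Gamma_\infty}$, where the second component accumulates the $\Gamma_\infty$-labels of the states entered. Let $E_0=2^{\Gamma_+}\times Q'$, with $t(S,u)=u$ and $\mathrm{col}(S,u)=S$.

For $X\subseteq E_0$, let $O_X$ be the following Muller objective: there is $(S,u)\in X$ such that $u$ is visited infinitely often and $S$ is exactly the set of $\Gamma_+$-labels visited infinitely often. Let $\mathrm{Pre}_0(X)$ be the agent's winning region for $O_X$. This defines a move system on $Q'$.

If the environment can force $X$, then by determinacy it can ensure that *all* pairs $(S,u)$ describing the run in this way belong to $X$. So either player who can force $X$ has a finite-memory strategy achieving $O_X$.

These Muller objectives are prefix-independent, so a winning strategy never leaves its winning region. All pairs describing its runs therefore have their targets in that region. This proves replayability for both players.

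For each $u=(s,T)\in Q'$, add a component with one state $\hat u$ and one move $e_u$. The move has target $\hat u$ and colors $T$, and the sets that can be forced at $\hat u$ are those containing it. Put $J(S,u)=\hat u$ and $J(e_u)=(s,\emptyset)$. Keep $f$, and let $v=(\iota,\emptyset)$. The size bound is immediate, and the time bound follows from Theorem 1.

**The strategy.** Suppose player $i$ wins from $v$ at rate $\lambda$. She runs her strategy virtually, with quota $p=\lambda^n$ for every move in block $n$. Odd blocks take place in the added components and take no time in the arena.

For each set that she can force at a state of $Q'$, fix a finite-memory strategy as above. Call a pair of a state and a memory value a *node*. Let $K$ bound the number of nodes of any of these strategies.

During an even block she keeps, besides the virtual counter $y(e)$, a *credit* $z(e)$ for each $e\in E_0$, initially zero. Call $e$ *ripe* if $z(e)\ge(y(e)+1)p$. To carry out an offer $X$, she starts her strategy for $O_X$, with an empty list of positions. At each position she proceeds as follows.

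1. If the current node occurs in the list, she deletes that entry and all later ones. Their nodes form a reachable cycle consistent with her strategy, so repeating it forever satisfies $O_X$. Hence there is $e=(S,u)\in X$ such that the cycle contains $u$ and has exactly the $\Gamma_+$-labels $S$. She increments $z(e)$ for one such $e$.
2. If some ripe $e\in X$ has the current state as its target, she takes one such $e$ as the answer to the offer and discards the list. The next offer in the arena starts at the current position.
3. Otherwise she appends the current position to the list and plays one round.

At all times,
$$y(e)\,p\le z(e)\le(y(e)+1)\,p+K.\tag{1}$$
The lower bound is clear. For the upper bound, each credit to $e$ deletes a list entry with state $t(e)$. While $e$ is ripe and offered, no such entry is appended. The list has at most $K$ entries and is empty at the start of each offer. So $e$ receives at most $K$ further credits while it remains ripe.

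Every offer is eventually answered, since otherwise some credit would grow without bound, contradicting (1). The virtual play is therefore infinite.

**The outcome.** An even block has at most $|E_0|p$ offers, so at most $K|E_0|p$ of its positions are discarded without credit. Each credited cycle has between $1$ and $K$ positions. By (1), block $n$ thus covers $\Theta(p^2)=\Theta(\lambda^{2n})$ positions of the arena play.

Let $b_n(c)$ be the number of these positions with label $c\in\Gamma_+$. Let $\ell_n(c)$ be the sum of the loads in block $n$ of the moves with color $c$. By (1),
$$\ell_n(c)\le b_n(c)/p^2\le K\,\ell_n(c)+O(1/p).$$
Block lengths grow geometrically, so $c$ has positive upper density iff $\limsup b_n(c)/\lambda^{2n}>0$ over even $n$. This holds iff $c$ is heavy.

A label $c\in\Gamma_\infty$ is visited infinitely often iff it belongs to the accumulated set $T$ at the end of infinitely many even blocks. The move of the following odd block has colors $T$ and load $1$. So this too holds iff $c$ is heavy.

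The present labels of the arena play are exactly the heavy colors of the virtual play. Hence player $i$ wins the density game, by a strategy that is computable from her virtual one. ∎
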